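\documentclass[a4paper,envcountsame]{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Gm}{\mathcal{G}}
\newcommand{\Om}{\mathcal{O}}
\newcommand{\Imc}{\mathcal{I}}
\newcommand{\Jm}{\mathcal{J}}
\newcommand{\Wm}{\mathcal{W}}
\newcommand{\NI}{\mathsf{N_I}}
\newcommand{\Lor}{\mathcal{L}_{\sqcup}}
\newcommand{\Lex}{\mathcal{L}_{\exists}}
\newcommand{\Sq}{\mathsf{Sq}}
\newcommand{\Tri}{\mathsf{Tri}}
\newcommand{\Sym}{\mathsf{Sym}}
\newcommand{\Diag}{\mathsf{Diag}}
\newcommand{\type}{\mathsf{type}}
\newcommand{\gr}{\mathsf{gr}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\ind}[1]{\llbracket #1\rrbracket}
\newcommand{\reg}[1]{\langle #1\rangle}
\newcommand{\at}[2]{@[\mathsf{#1}{:}\,#2]}
\newcommand{\dlh}{DL-Lite$^{\mathcal H}_{\mathit{horn}}$}
\newcommand{\dlt}{DL-Lite$^{\mathcal H,\mathbb T,@}_{\mathit{horn}}$}
\newcommand{\mypar}[1]{\medskip\noindent\textbf{#1~~}}

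\begin{document}

\title{A Classification of Convex Geometric Models with Non-Linear Pairings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Convex geometric models turn the inclusions of an ontology into inclusions between convex regions. They combine the vectors of two individuals linearly, and as a result some satisfiable DL-Lite ontologies with disjoint or temporal roles have no such model. We determine what non-linear combinations can achieve. An architecture is any set of real functions of two vectors, with no regularity assumed; it may append any number of their values to the concatenation of the vectors. We show that, for description logics built from Boolean operators, inverse roles and existential restrictions, there are exactly four architectures up to expressive power. Two identities decide the class. The architectures that violate both are exactly those that give a convex model to every satisfiable finite Horn DL-Lite ontology with role disjointness. They also handle role conjunction, and the ground instances of temporally attributed DL-Lite ontologies, provided that finitely many annotated roles occur under existential restrictions. If time stamps are embedded as vectors too, and each inclusion speaks about one arbitrary time point, there are exactly 24 classes.
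\end{abstract}

\section{Introduction}

Region-based embeddings of knowledge graphs map individuals to vectors, and concept and role names to regions. Guti\'errez-Basulto and Schockaert~\cite{GS} proved that convex regions suffice for quasi-chained rules that have a finite model, when a pair of individuals is represented by concatenating their vectors. Bourgaux, Ozaki and Pan~\cite{BOP} carried this approach over to (temporally) attributed description logics (DLs), whose facts have annotations such as validity periods. They also replaced concatenation by an arbitrary bijective linear map, and showed that the choice of this map makes no difference.

The positive results of~\cite{BOP} exclude negative role inclusions, temporal attributes on roles, and the attributes $\mathsf{before}$, $\mathsf{after}$ and $\mathsf{between}$. The first two restrictions are forced by four facts. If one role holds of $(a,a)$ and $(b,b)$, and another holds of $(a,b)$ and $(b,a)$, then their regions share a midpoint and cannot be disjoint. This argument needs both convexity and linearity. Embeddings in use also combine vectors by products, distances and neural layers. We ask which ways of combining two vectors make convex regions sufficient, and what is lost with the others.

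We answer this for every \emph{architecture}, that is, every set of functions whose values may be appended to the concatenation. Our contributions are the following.
\begin{itemize}
\item Up to expressive power there are exactly four architectures, for DLs with Boolean operators on concepts and roles, inverses and existential restrictions (Theorem~\ref{thm:four}). The example above and a directed triangle suffice to tell them apart.
\item An architecture that handles these two examples handles every satisfiable finite \dlh{} ontology with role conjunction and disjointness, even if we add either concept disjunction or qualified existential restrictions (Corollary~\ref{cor:complete}). Without these two additions, and for a fixed signature and data of bounded degeneracy, polylogarithmic dimension suffices (Theorem~\ref{thm:dim}).
\item These architectures give convex models to the ground instances of satisfiable temporally attributed DL-Lite ontologies, if finitely many annotated roles occur under $\exists$ (Theorem~\ref{thm:attributed}). Of the three restrictions above only a part of the last remains: on roles, $\mathsf{before}$, $\mathsf{after}$ and $\mathsf{between}$ are over-approximated. No architecture avoids either limitation.
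\item If time stamps are vectors too, and each inclusion speaks about one arbitrary time point, there are exactly 24 classes (Theorem~\ref{thm:24}).
\end{itemize}

Section~\ref{sec:models} defines the logics and their geometric models. Section~\ref{sec:four} classifies architectures, and Section~\ref{sec:time} adds time. We discuss related work in Section~\ref{sec:related} and conclude in Section~\ref{sec:conclusion}. Full proofs are in the appendix.

\section{Geometric Models with Arbitrary Pairings}\label{sec:models}

We first fix a DL that contains the ground axioms of attributed DL-Lite, and then define its geometric models.

\subsection{The Description Logics}

\mypar{Syntax and semantics.}
Roles and concepts are built from role names $R$ and concept names $A$ by
\[
P ::= R\mid P^-\mid \neg P\mid \textstyle\bigsqcap_i P_i\mid\bigsqcup_i P_i,
\qquad
C ::= A\mid \neg C\mid \bigsqcap_i C_i\mid\bigsqcup_i C_i\mid\exists P.C .
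\]
Index sets may be infinite, as needed for temporal attributes, or empty, which gives $\top$ and $\bot$. We write $\exists P$ for $\exists P.\top$. An \emph{axiom} is an inclusion $P\sqsubseteq Q$ or $C\sqsubseteq D$, or an assertion $A(a)$ or $R(a,b)$. Individual names come from an arbitrary finite non-empty set $\NI$. An \emph{ontology} is a set of axioms. It is \emph{finite} if it is a finite set of finite expressions. Interpretations, models and satisfiability are defined as usual.

\mypar{Two fragments.}
A \emph{guard} is a non-empty conjunction of role names and inverses of role names. The fragments $\Lor$ and $\Lex$ contain all assertions, and the role inclusions $P\sqsubseteq Q$, $P\sqsubseteq\neg Q$ and $P\sqsubseteq\bot$ for guards $P,Q$. Their concept inclusions relate concepts that are built from concept names, $\bot$ and $\exists P$, with $P$ a guard, using non-empty conjunctions and
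\begin{itemize}
\item disjunctions, in $\Lor$;
\item restrictions $\exists P.C$ with $P$ a guard, in $\Lex$.
\end{itemize}
Both contain \dlh{} as defined in~\cite{BOP}, including negative role inclusions.

\mypar{Attributes.}
We refer to~\cite{OKR,BOP} for the temporally attributed logic \dlt, and recall what we use. Its atoms have the form $E@S$, where $E$ is a concept or role name and the \emph{specifier} $S$ describes sets of attribute--value pairs. Specifiers may contain variables. We fix an interval of $\mathbb N$ as the temporal domain, and let annotation names and time points denote themselves. An attributed interpretation gives each element, and each ordered pair, a \emph{history}, which records the names that hold of it, with which annotations and when. For ground $S$, membership in $E@S$ depends only on the history, and fails for the empty history.

We treat each $E@S$ with ground $S$ as a name. The set $\gr(\Om)$ of \emph{ground instances} of $\Om$ is obtained by instantiating the variables, in all ways that the axioms permit, over the annotation names of $\Om$ and the points and intervals of the temporal domain. It is a possibly infinite $\Lor$ ontology, and every model of $\Om$ satisfies it. We handle variables through $\gr(\Om)$, whereas~\cite{BOP} evaluates them in an attributed interpretation built from the regions.

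\subsection{Geometric Models}

\begin{definition}[Architecture, Pairing]
A \emph{kernel} is any function $g\colon\RR^\ell\times\RR^\ell\to\RR$, for any $\ell\geq1$. An \emph{architecture} is a set $\Gm$ of kernels. A \emph{$\Gm$-feature} on $\RR^m$ is a function $(x,y)\mapsto g(\pi x,\pi y)$, where $g\in\Gm$ and $\pi$ selects $\ell$ coordinates. A \emph{$\Gm$-pairing} on $\RR^m$ is a map
\[
f(x,y)=\bigl(x,\;y,\;\varphi(x,y),\;\varphi(y,x)\bigr),
\]
where $\varphi$ is a tuple of $N\geq0$ $\Gm$-features. Its \emph{pair space} is $\RR^m\times\RR^m\times\RR^N\times\RR^N$.
\end{definition}

The empty architecture gives concatenation. The kernel $xy$ gives the products used in DistMult~\cite{DistMult}, and the real and imaginary parts of $x\bar y$ give those used in ComplEx~\cite{ComplEx}. A kernel can also be a whole neural network, or a discontinuous function. Every pairing retains $x$ and $y$, and our positive results use this.

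The pair space has three linear maps: the \emph{source} $s(x,y,\zeta,\zeta')=x$, the \emph{target} $t(x,y,\zeta,\zeta')=y$, and the \emph{mirror} $\iota(x,y,\zeta,\zeta')=(y,x,\zeta',\zeta)$.

\begin{definition}[Geometric Interpretation]\label{def:int}
A \emph{$\Gm$-interpretation} $\eta$ of dimension $m$ consists of a $\Gm$-pairing $f$ on $\RR^m$ and
\begin{itemize}
\item a vector $\eta(a)\in\RR^m$ for each $a\in\NI$,
\item a convex region $\eta(A)\subseteq\RR^m$ for each concept name $A$, and
\item a convex region $\eta(R)$ of the pair space for each role name $R$.
\end{itemize}
Boolean operators denote complement, intersection and union, in $\RR^m$ for concepts and in the pair space for roles. Moreover,
\[
\eta(P^-)=\iota(\eta(P)),\qquad \eta(\exists P.C)=s\bigl(\eta(P)\cap t^{-1}(\eta(C))\bigr).
\]
We say that $\eta$ \emph{satisfies} $A(a)$ if $\eta(a)\in\eta(A)$, that it satisfies $R(a,b)$ if $f(\eta(a),\eta(b))\in\eta(R)$, and that it satisfies an inclusion if the region of the left side is contained in the region of the right side.
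\end{definition}

Each $\eta$ induces a standard interpretation $\Imc(\eta)$ with domain $\RR^m$. In it, $a$ and $A$ denote $\eta(a)$ and $\eta(A)$, and $R$ denotes $f^{-1}(\eta(R))$. Then $P^{\Imc(\eta)}=f^{-1}(\eta(P))$ for every role $P$. Since $f$ need not be surjective, a point of $\eta(\exists P.C)$ might have no successor in $\Imc(\eta)$. We exclude this in models.

\begin{definition}[Geometric Model]
A $\Gm$-interpretation $\eta$ is \emph{tight} if $C^{\Imc(\eta)}=\eta(C)$ for every concept $C$. A \emph{convex $\Gm$-model} of an ontology $\Om$ is a tight $\Gm$-interpretation that satisfies all axioms of $\Om$.
\end{definition}

If $\eta$ is a convex $\Gm$-model of $\Om$, then $\Imc(\eta)$ is a model of $\Om$. So the axioms hold both between regions and for all vectors. For $\Gm=\emptyset$ tightness is automatic, and ground axioms have the same meaning as in~\cite{BOP}.

It matters that role inclusions are imposed on regions. With the kernel $g(x,y)=x^2$, a pairing can map all pairs to extreme points of a convex set. Every binary relation on $\RR^m$ is then the preimage of a convex region. If we only asked that $\Imc(\eta)$ be a model, convexity would put no constraint on roles.

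\section{Satisfiability and the Four Classes of Architectures}\label{sec:four}

Consider the following identities for a function $w$ of two arguments:
\begin{align*}
(\Sq)&& w(a,a)+w(b,b)&=w(a,b)+w(b,a),\\
(\Tri)&& w(a,b)+w(b,c)+w(c,a)&=w(b,a)+w(c,b)+w(a,c).
\end{align*}
A function \emph{violates} an identity if it fails for some arguments.

\begin{definition}[Type]
The \emph{type} of $\Gm$, written $\type(\Gm)$, is the set of those identities among $\Sq$ and $\Tri$ that some kernel in $\Gm$ violates. We call $\Gm$ \emph{full} if its type is $\{\Sq,\Tri\}$.
\end{definition}

\begin{example}\label{ex:types}
All four types occur, already for single kernels:
\[
\begin{array}{l@{\qquad}l}
\emptyset & u(x)+u'(y)\text{ for any functions }u,u'\\
\{\Sq\} & xy,\quad |x-y|,\quad \max(0,x-y)\\
\{\Tri\} & x_1y_2-x_2y_1,\quad \sin(x-y),\quad \tanh(x-y)\\
\{\Sq,\Tri\} & x_1y_2,\quad \max(0,x_1+y_2),\quad \max(0,x-y)^2.
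\end{array}
\]
The two kernels of ComplEx together form a full architecture. \hfill$\triangleleft$
\end{example}

Each identity $I$ has a satisfiable \emph{test ontology} $\Om_I$. It asserts $R$ of the pairs on the left of $I$, asserts $R'$ of the pairs on the right, and contains $R\sqsubseteq\neg R'$. Thus $\Om_\Sq$ is the example from the introduction, which goes back to~\cite{GS}. The ontology $\Om_\Tri$ says that a directed triangle and its reversal carry disjoint roles.

Our main result is that these two ontologies determine the expressive power of every architecture.

\begin{theorem}\label{thm:four}
For all architectures $\Gm$ and $\Gm'$, the following are equivalent.
\begin{enumerate}
\item $\type(\Gm)\subseteq\type(\Gm')$.
\item For every $\Gm$-interpretation, tight or not, there is a tight $\Gm'$-interpretation that satisfies exactly the same axioms.
\item Every ontology that has a convex $\Gm$-model has a convex $\Gm'$-model.
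\item Each of $\Om_\Sq$ and $\Om_\Tri$ that has a convex $\Gm$-model has a convex $\Gm'$-model.
\end{enumerate}
Hence every architecture has the expressive power of exactly one of $\emptyset$, $\{xy\}$, $\{x_1y_2-x_2y_1\}$ and $\{x_1y_2\}$.
\end{theorem}
\begin{proof}[Sketch]
On finitely many individuals, linear combinations of $\Gm'$-features and coordinates produce every function that obeys the identities outside $\type(\Gm')$. So $\Gm'$ can reproduce the features that $\Gm$ gives to named pairs. On other pairs we have no control over the kernels. We add coordinates that enter linearly and can cancel whatever value the kernels take. They give every vector the successors it needs. \qed
\end{proof}

The theorem extends Theorem~3 of~\cite{BOP} from linear maps to arbitrary functions. By Item~2, the classification is the same if one drops tightness, or if one also asks that certain axioms fail, as in faithfulness conditions~\cite{KR24}. We next show what the top class achieves.

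\begin{theorem}\label{thm:finite}
Let $\Gm$ be full, let $\Imc$ be an interpretation with a finite domain, and let $\mathcal L$ be $\Lor$ or $\Lex$. There is a tight $\Gm$-interpretation that satisfies exactly the same $\mathcal L$ axioms as $\Imc$, and in which every $\mathcal L$ concept has a convex region.
\end{theorem}
\begin{proof}[Sketch]
Elements and pairs become the vertices of two simplices, so that conjunctions of roles correspond to intersections of faces. For $\Lor$, each point of the first simplex copies the largest element in its support. \qed
\end{proof}

\begin{corollary}\label{cor:complete}
The following are equivalent: $\Gm$ is full; both $\Om_\Sq$ and $\Om_\Tri$ have convex $\Gm$-models; every satisfiable finite ontology in $\Lor$ or in $\Lex$ has a convex $\Gm$-model.
\end{corollary}
\begin{proof}
A finite ontology is a sentence of two-variable first-order logic with constants, so it has a finite model if it is satisfiable~\cite{GKV}. By Theorem~\ref{thm:finite}, the first statement implies the third. The third implies the second. By Theorem~\ref{thm:four}, the second implies $\type(\{x_1y_2\})\subseteq\type(\Gm)$. \qed
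\end{proof}

On sparse data the dimension can be small. The \emph{graph} of an ontology joins two distinct individual names if they occur together in a role assertion. It is \emph{$k$-degenerate} if its vertices can be ordered so that each has at most $k$ earlier neighbours. This allows vertices of arbitrarily large degree.

\begin{theorem}\label{thm:dim}
Consider satisfiable finite \dlh{} ontologies, with all role inclusions of $\Lor$ allowed, that have $c$ concept names, $r$ role names, $n$ individual names and a $k$-degenerate graph, where $k\geq1$.
\begin{enumerate}
\item Each has a convex $\{x_1y_2\}$-model of dimension $c+4r(k+2)$.
\item For every full $\Gm$, each has a convex $\Gm$-model of dimension $O(c+rk^2(k+\log n)^2)$, where the constant depends only on $\Gm$.
\item If all kernels in $\Gm$ are polynomials of degree at most $\delta$, then for all $c,r\geq2$ and $k\geq1$ one of them has no convex $\Gm$-model of dimension less than $\varepsilon(c+rk)$, where $\varepsilon>0$ depends only on $\delta$.
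\end{enumerate}
\end{theorem}

\section{Adding Time}\label{sec:time}

Time can enter a geometric model in two ways. Following~\cite{BOP}, each ground specifier can have its own region. Alternatively, each name has one region and time stamps are vectors.

\subsection{One Region per Specifier}

Theorem~\ref{thm:four} covers this setting, because annotated names are names and their relationships are axioms. We are interested in the following relationships. First, $\eta(E@S)\subseteq\eta(E@T)$ whenever $T$ is an open specifier whose attribute--value pairs all occur in $S$. Second, for $i\leq j$,
\begin{align}
\eta(E\at{during}{[i,j]})&=\textstyle\bigcap_{i\leq l\leq j}\eta(E\at{time}{l}),\label{eq:during}\\
\eta(B\at{between}{[i,j]})&=\textstyle\bigcup_{i\leq l\leq j}\eta(B\at{time}{l}).\label{eq:between}
\end{align}
Here $E$ is a concept or role name, and $B$ is a concept name, $\exists R$ or $\exists R^-$. We call $\eta$ \emph{coherent} if it has these properties, and the analogues of~\eqref{eq:during} for $\mathsf{since}$ and $\mathsf{until}$ and of~\eqref{eq:between} for $\mathsf{before}$ and $\mathsf{after}$.

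\begin{theorem}\label{thm:attributed}
Let $\Gm$ be full. Let $\Om$ be a satisfiable \dlt{} ontology such that only finitely many annotated roles occur under $\exists$ in $\gr(\Om)$. Then $\gr(\Om)$ has a coherent convex $\Gm$-model. This model satisfies exactly the $\Lor$ axioms that hold in some attributed interpretation.
\end{theorem}

The ontology may contain negative role inclusions and all seven temporal attributes. The finiteness condition holds if the temporal domain is finite. It also holds if each specifier under $\exists$ is ground or is atemporal in the sense of~\cite{BOP}. For roles, the theorem gives only the inclusion $\supseteq$ in~\eqref{eq:between}. The next examples show that no architecture removes either limitation.

\begin{example}
Write $P$ for $R\at{time}{1}$ and $Q_j$ for $R'\at{time}{j}$. The ontology
\[
\{P(a,b),\; P\sqsubseteq P^-,\; P\sqsubseteq R'\at{between}{[1,2]},\; Q_1\sqsubseteq Q_2^-,\; Q_2\sqsubseteq Q_1^-,\; Q_1\sqsubseteq\neg Q_2\}
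\]
is satisfiable. In a convex model, let $z$ be the midpoint of $f(\eta(a),\eta(b))$ and its mirror image. Then $z\in\eta(P)$ and $\iota(z)=z$. If $z$ were in one of $\eta(Q_1)$ and $\eta(Q_2)$, it would be in both. So $\eta(R'\at{between}{[1,2]})\neq\eta(Q_1)\cup\eta(Q_2)$. \hfill$\triangleleft$
\end{example}

\begin{example}
Let the temporal domain be $\mathbb N$, and let $\Om$ consist of
\[
\begin{array}{l@{\qquad}l}
A(a)\at{since}{0}, & B\at{before}{x}\sqsubseteq C\at{time}{x},\\
A\at{time}{x}\sqsubseteq\exists R\at{time}{x}, & B\at{after}{x}\sqsubseteq C\at{time}{x},\\
\exists R^-\at{time}{x}\sqsubseteq B\at{time}{x}, & C\at{since}{0}\sqsubseteq\bot.
\end{array}
\]
It is satisfied by giving $a$ a new successor at each time point. A coherent convex model of $\gr(\Om)$ of dimension $m$ has points $y_j\in\eta(B\at{time}{j})$, and $y_j\in\eta(C\at{time}{i})$ for all $i\neq j$. By Radon's theorem, $y_0,\dots,y_{m+1}$ split into two subfamilies whose convex hulls share a point $z$. For each $i$, one of the subfamilies omits $y_i$. Hence $z\in\eta(C\at{time}{i})$ for all $i$, which contradicts the last axiom. \hfill$\triangleleft$
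\end{example}

\subsection{One Region per Name}

A \emph{stamped ontology} consists of inclusions, and of assertions that each carry a stamp from a finite non-empty set $J$. It is \emph{satisfiable} if, for each $j\in J$, the inclusions are satisfiable together with the assertions stamped $j$. Stamps can be time points or whole annotation sets. In attributed notation, all atoms of an inclusion share one variable, as in $R\at{time}{x}\sqsubseteq\neg R'\at{time}{x}$.

A \emph{temporal architecture} $\Gm$ is a set of arbitrary real functions $g(x,y,\tau)$ with a third vector argument. Its features have the form $g(\pi x,\pi y,\pi'\tau)$, where $\pi$ and $\pi'$ select coordinates. A tuple $\varphi$ of features defines a \emph{node map} and a pairing,
\begin{align*}
h(x,\tau)&=\bigl(\tau,\;(x,\varphi(x,x,\tau))\bigr),\\
f(x,y,\tau)&=\bigl(\tau,\;(x,\varphi(x,x,\tau)),\;(y,\varphi(y,y,\tau)),\;\varphi(x,y,\tau),\;\varphi(y,x,\tau)\bigr).
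\end{align*}
Their codomains are the \emph{node space} and the \emph{pair space}. The source $s$ keeps components 1 and 2, and the target $t$ keeps components 1 and 3. The mirror $\iota$ exchanges component 2 with 3, and 4 with 5.

\begin{definition}[Uniform Model]
A \emph{uniform $\Gm$-model} of a stamped ontology consists of such maps $h$ and $f$, a vector $\eta(a)$ for each individual name, a vector $\eta(j)$ for each stamp, and convex regions in the node space for concept names and in the pair space for role names. Complex expressions are interpreted as in Definition~\ref{def:int}. We require the following.
\begin{itemize}
\item Every inclusion holds between regions.
\item If $A(a)$ is stamped $j$, then $h(\eta(a),\eta(j))\in\eta(A)$. If $R(a,b)$ is stamped $j$, then $f(\eta(a),\eta(b),\eta(j))\in\eta(R)$.
\item For every vector $\tau$, consider the interpretation in which names denote the preimages of their regions under $h(\cdot,\tau)$ and $f(\cdot,\cdot,\tau)$. In it, every concept $C$ denotes $\{x\mid h(x,\tau)\in\eta(C)\}$.
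\end{itemize}
\end{definition}

A uniform model thus enforces the inclusions at every time vector, including those of unseen stamps.

A function $w(x,y,\tau)$ has \emph{slices} $w(\cdot,\cdot,\tau)$ and \emph{differences} $w(\cdot,\cdot,\tau)-w(\cdot,\cdot,\tau')$. We need two more identities for functions of two arguments:
\[
(\Diag)\quad w(a,a)=w(b,b),\qquad\qquad(\Sym)\quad w(a,b)=w(b,a).
\]
A function of three arguments satisfies $\Sq$ or $\Tri$ if all its slices do. It satisfies $\Sq'$, $\Tri'$, $\Diag'$ or $\Sym'$ if all its differences satisfy the unprimed identity. The \emph{type} of a temporal architecture $\Gm$ is the set of those of these six identities that some $\Gm$-pairing violates.

\begin{example}\label{ex:temporal}
The following single kernels have the types shown.
\[
\begin{array}{l@{\quad}l@{\qquad}l@{\quad}l}
xy&\{\Sq\} & \tau(x-y)^2&\{\Sq',\Sq\}\\
x_1y_2-x_2y_1&\{\Tri\} & \tau(x_1y_2-x_2y_1)&\{\Tri',\Tri,\Sym'\}\\
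\tau(x-y)&\{\Sym'\} & \tau x&\{\Diag',\Sym'\}
\end{array}
\]
The kernel $\tau x_1y_2$ violates all six identities. \hfill$\triangleleft$
\end{example}

\begin{theorem}\label{thm:24}
Let $\Gm$ and $\Gm'$ be temporal architectures.
\begin{enumerate}
\item Every stamped ontology that has a uniform $\Gm$-model has a uniform $\Gm'$-model if and only if $\type(\Gm)\subseteq\type(\Gm')$.
\item Exactly 24 types occur.
\item Every satisfiable finite stamped ontology in $\Lor$ or in $\Lex$ has a uniform $\Gm$-model if and only if $\type(\Gm)$ contains $\Sq'$, $\Tri'$ and $\Diag'$. In that case it contains all six identities.
\end{enumerate}
\end{theorem}
\begin{proof}[Sketch]
We apply the interpolation argument behind Theorem~\ref{thm:four} to slices and to differences separately. Each of the six identities has a test ontology. \qed
\end{proof}

\section{Related Work}\label{sec:related}

The closest works are~\cite{GS} and~\cite{BOP}. Guti\'errez-Basulto and Schockaert already proposed a non-linear transformation of the concatenated vectors as a way to go beyond quasi-chained rules, with rules checked on tuples of points. They also showed that thresholded bilinear scores cannot represent general role hierarchies. Those scores define single half-spaces, so there is no conflict with Corollary~\ref{cor:complete}. We know of no earlier classification of the transformations.

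Bourgaux et al.~\cite{KR24} compare embedding methods by soundness, completeness and faithfulness. They note that convex models and BoxE~\cite{BoxE} are both incomplete in the presence of role disjointness. With linear pairings, Lacerda et al.~\cite{LOG} obtain strongly faithful convex models for normalised $\mathcal{ELH}$, and Charpenay and Schockaert~\cite{CS} study the limits of coordinate-wise regions. BoxLitE~\cite{BoxLitE} computes box models by convex optimisation, for DL-Lite$^{\mathcal H}$ without negative role inclusions. Cone models~\cite{OLW} handle disjunction by interpreting it differently from set union.

\mypar{Temporal Embeddings.}
Theorem~\ref{thm:24} places the interaction terms of known methods, when they are combined with arbitrary convex regions. Time translations, as in TTransE~\cite{TTransE} and BoxTE~\cite{BoxTE}, have type $\emptyset$. Time-dependent projections of $x-y$, as in HyTE~\cite{HyTE}, have type $\{\Sym'\}$. Time-dependent rotations of individuals, as in TeRo~\cite{TeRo}, have type $\{\Diag',\Sym'\}$. The products in TComplEx~\cite{TComplEx} violate all six identities. Messner et al.~\cite{BoxTE} study full expressiveness and inference patterns for BoxTE. Redlich and Bosse~\cite{RB} study box models of role-free metric temporal rules.

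\mypar{Techniques.}
Simplices as models, and lower bounds of Helly type, come from~\cite{GS}. The cells that we use for disjunction follow the realisation of binary codes by Franke and Muthiah~\cite{FM}. The cancelling coordinates in Lemma~\ref{lem:lift} have the form of the bumps of BoxE. Lemma~\ref{lem:family} is an elementary instance of the representation theory of the category of finite sets~\cite{WG}, and its skew-symmetric part uses the gradient and curl familiar from ranking~\cite{Hodge}. Theorem~\ref{thm:dim} uses interpolation and counting as in work on sign rank~\cite{AFR}, and the codes of Kautz and Singleton~\cite{KS}. The three layers in the proof of Theorem~\ref{thm:attributed} are as in~\cite{GKV}.

\section{Conclusion}\label{sec:conclusion}

For the DLs considered here, the expressive power of convex regions depends on the kernels only through two identities, or six for stamped ontologies with embedded time. The midpoint example of~\cite{GS,BOP} is one of exactly two obstructions in the static case, and the kernel $x_1y_2$ removes both.

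Our language has no role composition or number restrictions, and Theorem~\ref{thm:24} does not cover inclusions that relate different time points. The regions that we construct are in general unbounded, and for disjunction they need not be closed. It remains open how the classes split when regions must be bounded or box-shaped, and whether training finds such models.

\appendix

\section{Proof of Theorem~\ref{thm:four}}\label{app:four}

We write $\ind{\cdot}$ for the indicator of a condition. We write $\mathrm{sq}\,w(a,b)$ and $\mathrm{tri}\,w(a,b,c)$ for the left side minus the right side of $\Sq$ and $\Tri$. The function $\mathrm{sq}\,w$ is symmetric and vanishes on the diagonal. The function $\mathrm{tri}\,w$ changes sign when two arguments are exchanged.

A \emph{family} $\Wm$ assigns to each finite non-empty set $Y$ a vector space $\Wm(Y)$ of functions $Y\times Y\to\RR$, subject to three conditions.
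\begin{itemize}
\item $\Wm(Y)$ contains the constant functions.
\item With $w$, it contains $(a,b)\mapsto w(b,a)$ and $(a,b)\mapsto w(a,a)$.
\item For every map $\gamma\colon Y'\to Y$ and $w\in\Wm(Y)$, the \emph{pullback} $(a,b)\mapsto w(\gamma a,\gamma b)$ is in $\Wm(Y')$. In particular, $\Wm$ is closed under restriction.
\end{itemize}

\begin{lemma}\label{lem:family}
Let $\Wm$ be a family and $w\colon Y\times Y\to\RR$. Suppose that each of $\Diag$, $\Sym$, $\Sq$ and $\Tri$ that is violated by $w$ is violated by some member of $\Wm$. Then $w\in\Wm(Y)$.
\end{lemma}
\begin{proof}
Fix $o\in Y$ and let $\beta(a)=\frac12(w(a,o)-w(o,a))$. Expanding the definitions gives
\[
w(a,b)=\tfrac12\bigl(w(a,a)+w(b,b)\bigr)+\bigl(\beta(a)-\beta(b)\bigr)-\tfrac12\,\mathrm{sq}\,w(a,b)+\tfrac12\,\mathrm{tri}\,w(a,b,o).
\]
The four terms correspond to the four identities in the order listed. If $w$ satisfies an identity, its term is constant. Otherwise some member $g$ of $\Wm$ violates the identity, and we show that the term is in $\Wm(Y)$.
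\begin{enumerate}
\item Let $g(p,p)\neq g(q,q)$. On $\{p,q\}$, the function $\ind{a=p}$ is a linear combination of $g(a,a)$ and a constant. Its pullbacks and their transposes span all functions $u(a)+u'(b)$.
\item Let $g(p,q)\neq g(q,p)$. On $\{p,q\}$, the function $g(a,b)-g(b,a)$ is a non-zero multiple of $\ind{a=p}-\ind{b=p}$. Its pullbacks span all functions $u(a)-u(b)$.
\item Let $\mathrm{sq}\,g(p,q)\neq0$. The function $\mathrm{sq}\,g$ belongs to $\Wm$, and on $\{p,q\}$ it is a non-zero multiple of $\ind{a\neq b}$. By pullback, $\Wm(Y)$ contains $\delta_Z(a,b)=|\ind{a\in Z}-\ind{b\in Z}|$ for all $Z\subseteq Y$. For $c\neq d$ we have
\[
\delta_{\{c\}}+\delta_{\{d\}}-\delta_{\{c,d\}}=2\ind{\{a,b\}=\{c,d\}}.
\]
These functions span all symmetric functions that vanish on the diagonal.
\item Let $\mathrm{tri}\,g(p,q,r)\neq0$. Then $p,q,r$ are distinct and $g$ violates $\Sym$. The function $\mathrm{tri}\,g(a,b,r)$ differs from $g(a,b)-g(b,a)$ by a function $u(a)-u(b)$, so it belongs to $\Wm$ by Item~2. On $\{p,q,r\}$ it is a non-zero multiple of $\ind{(a,b)=(p,q)}-\ind{(a,b)=(q,p)}$. Pull it back along the maps that send one element to $p$, another to $q$ and the rest to $r$. The results span all skew-symmetric functions. \qed
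\end{enumerate}
\end{proof}

A function $w$ from $Y\times Y$ to a finite-dimensional vector space is \emph{$\Gm$-realisable in dimension $d$} if there are a $\Gm$-pairing $f_0$ on $\RR^d$, vectors $v_a\in\RR^d$ and a linear map $L$ with $w(a,b)=Lf_0(v_a,v_b)$ for all $a,b\in Y$. Tuples and linear combinations of realisable functions are realisable: concatenate the vectors and keep all features. The dimensions add up.

\begin{lemma}\label{lem:real}
A function is $\Gm$-realisable if and only if it satisfies those of $\Sq$ and $\Tri$ that are not in $\type(\Gm)$.
\end{lemma}
\begin{proof}
Both identities are linear. They hold for functions of one argument, and they are preserved by transposition and pullback. This gives necessity. For sufficiency we may assume that $w$ is real-valued. Every function $u(a)+u'(b)$ is realisable without features. It follows that the real-valued realisable functions form a family with members that violate $\Diag$ and $\Sym$. The family contains the restriction of each kernel to any finite set, so it has a member that violates each identity in $\type(\Gm)$. Now apply Lemma~\ref{lem:family}. \qed
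\end{proof}

We now separate the regions from the pairing. A \emph{frame} $\mu$ consists of
\begin{itemize}
\item finite-dimensional real vector spaces $V$ and $K$, and a linear involution $\kappa\mapsto\kappa^*$ of $K$;
\item convex sets $\mu(A)\subseteq V$ and $\mu(R)\subseteq V\times V\times K$;
\item points $p_a\in V$ and \emph{labels} $\lambda_{ab}\in K$ for $a,b\in\NI$, with $\lambda_{ba}=\lambda_{ab}^*$.
\end{itemize}
Let $s$ and $t$ be the first two projections, and let $\iota(u,u',\kappa)=(u',u,\kappa^*)$. Complex expressions and satisfaction are defined as in Definition~\ref{def:int}, with $p_a$ in place of $\eta(a)$ and $(p_a,p_b,\lambda_{ab})$ in place of $f(\eta(a),\eta(b))$.

\begin{lemma}\label{lem:lift}
Let $\mu$ be a frame such that $(a,b)\mapsto\lambda_{ab}$ is $\Gm$-realisable in dimension $d$. There is a tight $\Gm$-interpretation $\eta$ of dimension $\dim V+\dim K+d$ that satisfies exactly the same axioms as $\mu$. For each concept $C$, the region $\eta(C)$ is a linear preimage of $\mu(C)$.
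\end{lemma}
\begin{proof}
Let $\lambda_{ab}=Lf_0(v_a,v_b)$, and put $\Lambda z=\frac12\bigl(Lz+(L\iota z)^*\bigr)$. Then $\Lambda\iota z=(\Lambda z)^*$ and $\Lambda f_0(v_a,v_b)=\frac12(\lambda_{ab}+\lambda_{ba}^*)=\lambda_{ab}$.

Identify $\RR^m$ with $V\times K\times\RR^d$. Let $f$ be the pairing that applies the features of $f_0$ to the last $d$ coordinates. For $x=(u,\kappa,v)$ and $y=(u',\kappa',v')$, define
\[
\Phi(x)=u,\qquad \Psi(x,y,\zeta,\zeta')=\bigl(u,\;u',\;\kappa+\kappa'^*+\Lambda(v,v',\zeta,\zeta')\bigr).
\]
These maps are linear and surjective, and $s\Psi=\Phi s$, $t\Psi=\Phi t$ and $\iota\Psi=\Psi\iota$. They have the following property.
\begin{quote}
$(\dagger)$ For all $x\in\RR^m$ and $e\in V\times V\times K$ with $s(e)=\Phi(x)$, there is $y\in\RR^m$ with $\Psi f(x,y)=e$.
\end{quote}
Indeed, for $x=(u,\kappa,v)$ and $e=(u,u',\lambda)$, take $y=\bigl(u',(\lambda-\kappa-\Lambda f_0(v,0))^*,0\bigr)$.

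Let $\eta(a)=(p_a,0,v_a)$, $\eta(A)=\Phi^{-1}(\mu(A))$ and $\eta(R)=\Psi^{-1}(\mu(R))$. These regions are convex. Preimages commute with Boolean operations and $\Psi$ commutes with $\iota$, so $\eta(P)=\Psi^{-1}(\mu(P))$ for all roles $P$. We show by induction that
\[
C^{\Imc(\eta)}=\eta(C)=\Phi^{-1}(\mu(C)).
\]
Only the case $\exists P.C$ needs an argument. We prove three inclusions in a cycle.
\begin{enumerate}
\item If $y$ witnesses $x\in(\exists P.C)^{\Imc(\eta)}$, then $f(x,y)$ witnesses $x\in\eta(\exists P.C)$.
\item If $z$ witnesses $x\in\eta(\exists P.C)$, then $\Psi z$ witnesses $\Phi x\in\mu(\exists P.C)$.
\item If $e$ witnesses $\Phi x\in\mu(\exists P.C)$, take $y$ from $(\dagger)$. Then $f(x,y)\in\eta(P)$ and $\Phi y=t(e)\in\mu(C)$. So $y$ witnesses $x\in(\exists P.C)^{\Imc(\eta)}$.
\end{enumerate}
Hence $\eta$ is tight. Since $\Phi$ and $\Psi$ are surjective, $\eta$ and $\mu$ satisfy the same inclusions. They satisfy the same assertions because $\Phi\eta(a)=p_a$ and $\Psi f(\eta(a),\eta(b))=(p_a,p_b,\lambda_{ab})$. \qed
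\end{proof}

Let $I$ be one of the four identities. On its set of variables, define $\chi_I$ to be $1$ on the pairs on the left of $I$, $-1$ on the pairs on the right, and $0$ elsewhere. By inspection, $\chi_\Tri$ violates only $\Tri$ and $\Sym$, and each other $\chi_I$ violates only $I$.

\begin{lemma}\label{lem:test}
For $I\in\{\Sq,\Tri\}$, the ontology $\Om_I$ has a convex $\Gm$-model if and only if $I\in\type(\Gm)$.
\end{lemma}
\begin{proof}
If $I\notin\type(\Gm)$, every $\Gm$-pairing satisfies $I$. The images of the $R$-pairs and of the $R'$-pairs then have the same centroid, so $\eta(R)$ and $\eta(R')$ meet. If $I\in\type(\Gm)$, take $V=\{0\}$ and $K=\RR^2$, with $*$ exchanging the coordinates. Let $\lambda_{ab}=(\chi_I(a,b),\chi_I(b,a))$. Let $\mu(R)$ and $\mu(R')$ consist of the points whose label has first coordinate $1$ and $-1$, respectively. This frame satisfies $\Om_I$, and Lemmas~\ref{lem:real} and~\ref{lem:lift} apply. \qed
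\end{proof}

\begin{proof}[of Theorem~\ref{thm:four}]
Assume (1). A $\Gm$-interpretation is a frame with $V=\RR^m$, $K=\RR^N\times\RR^N$, and labels given by the last two components of $f(\eta(a),\eta(b))$. These labels are $\Gm$-realisable, hence $\Gm'$-realisable by Lemma~\ref{lem:real}. Lemma~\ref{lem:lift} gives (2). Clearly (2) implies (3), and (3) implies (4). Lemma~\ref{lem:test} shows that (4) implies (1). The last claim follows from Example~\ref{ex:types}. \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

Since $\Gm$ is full, every label function is realisable. By Lemma~\ref{lem:lift}, it is enough to construct a frame with the stated properties.

Let the domain of $\Imc$ be $M=\{1,\dots,n\}$. Take $V=\RR^M$ and $K=\RR^{M\times M}$, with unit vectors $e_i$ and $e_{ij}$, and let $*$ be transposition. For $\Lex$, let $U_i=\{e_i\}$. For $\Lor$, let $U_i$ be the set of probability vectors whose last non-zero coordinate is $i$. In both cases $e_i\in U_i$. For $Y\subseteq M$ and $\rho\subseteq M\times M$, put
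\[
\reg{Y}=\conv\bigcup_{i\in Y}U_i,\qquad
\reg{\rho}=\conv\bigcup_{(i,j)\in\rho}U_i\times U_j\times\{e_{ij}\}.
\]
These sets have the following properties.
\begin{enumerate}
\item For $\Lex$, $\reg Y$ is the face of the simplex spanned by $Y$. For $\Lor$, a proper convex combination of points of $U_i$ and $U_j$ lies in $U_{\max(i,j)}$, so $\reg Y$ is the disjoint union of the $U_i$ with $i\in Y$. In both cases $Y\mapsto\reg Y$ preserves intersections of non-empty families, and $e_i\in\reg Y$ iff $i\in Y$. For $\Lor$ it also preserves unions.
\item The third component of a convex combination records the weight given to each pair. So $\reg\rho$ consists of the points of $\reg{M\times M}$ whose third component is supported in $\rho$. Hence $\rho\mapsto\reg\rho$ preserves intersections of non-empty families, and $(e_i,e_j,e_{ij})\in\reg\rho$ iff $(i,j)\in\rho$.
\item By linearity, $\iota\reg\rho=\reg{\rho^{-1}}$ and $s\reg\rho=\reg{\{i\mid (i,j)\in\rho\text{ for some }j\}}$.
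\item For $\Lex$, the second component of a point of $\reg\rho$ is the second marginal of its third component. So $\reg\rho\cap t^{-1}\reg Y=\reg{\rho\cap(M\times Y)}$.
\end{enumerate}
Let $\mu(A)=\reg{A^\Imc}$, $\mu(R)=\reg{R^\Imc}$, $p_a=e_{a^\Imc}$ and $\lambda_{ab}=e_{a^\Imc b^\Imc}$. By induction, $\mu(P)=\reg{P^\Imc}$ for all guards $P$, and $\mu(C)=\reg{C^\Imc}$ for all $\mathcal L$ concepts $C$. These sets are convex. By Items 1 and 2, the maps $\reg\cdot$ preserve and reflect membership, inclusion and disjointness. So $\mu$ and $\Imc$ satisfy the same $\mathcal L$ axioms. \qed

\section{Proof of Theorem~\ref{thm:dim}}

\mypar{A small frame.}
Let $\Imc$ be a finite model of the ontology. The basic concepts are the $c$ concept names and the $2r$ concepts $\exists R$ and $\exists R^-$. Let $V$ have one coordinate for each. Let $K$ have one coordinate for each $R$ and each $R^-$, exchanged by $*$. For elements $i,j$ of $\Imc$, put $u_i(B)=\ind{i\notin B^\Imc}$ and $\kappa_{ij}(P)=\ind{(i,j)\notin P^\Imc}$. Define
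\[
\mu(A)=\conv\{u_i\mid i\in A^\Imc\},\qquad
\mu(R)=\conv\{(u_i,u_j,\kappa_{ij})\mid(i,j)\in R^\Imc\}.
\]
By linearity, the same formulas describe $\mu(R^-)$ and $\mu(B)$ for each basic concept $B$. Thus $\mu(B)$ is the face of $\conv\{u_i\}_i$ on which the non-negative coordinate $B$ vanishes, and likewise for roles. An intersection of such faces is the convex hull of the generating points that lie in all of them. So the formulas also hold for conjunctions, and $\mu$ satisfies all inclusions of the ontology.

Let $p_a=u_{a^\Imc}$. Call $(a,b)$ \emph{relevant} if $a=b$ or if $a$ and $b$ are adjacent. Suppose that each $0/1$-valued function on the relevant pairs extends to a function that is realisable in dimension $d$. For each role name $R$, let $w_R$ be such an extension of $\kappa_{a^\Imc b^\Imc}(R)$. Put $\lambda_{ab}(R)=w_R(a,b)$ and $\lambda_{ab}(R^-)=w_R(b,a)$. Then $\mu$ satisfies the assertions, and the labels are realisable in dimension $rd$. Lemma~\ref{lem:lift} gives a model of dimension $c+4r+rd$. It remains to bound $d$. Number the individuals $1,\dots,n$ so that each has at most $k$ earlier neighbours.

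\mypar{Item 1.}
Let $w(a,b)=\alpha_a(b)+\beta_b(a)$, where $\alpha_a$ and $\beta_a$ are univariate polynomials of degree at most $k$. This is the inner product of a vector that depends on $a$ and a vector that depends on $b$, both of length $2(k+1)$. So $w$ is $\{x_1y_2\}$-realisable in dimension $d=4(k+1)$.

Choose the polynomials for $a=1,\dots,n$ in turn. First choose $\alpha_a$ so that $w(a,b)$ has the prescribed value for all earlier neighbours $b$. Then choose $\beta_a$ so that $w(b,a)$ has the prescribed value for these $b$ and for $b=a$. Each step is an interpolation at no more than $k+1$ points.

\mypar{Item 2.}
A function $\ind{a\in Y}\ind{b\in Z}$ is a pullback of one fixed function on a four-element set. As $\Gm$ is full, it is realisable in a dimension that depends only on $\Gm$. Hence, for subsets $T_a$ and $C_b$ of a set of size $D$, the function $|T_a\cap C_b|$ is realisable in dimension $O(D)$.

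Let $w_0$ be the prescribed function. Subtract $w_0(a,a)$, which needs one coordinate, and split the remainder by its sign and by the order of $a$ and $b$. Up to sign and transposition, this leaves four $0/1$-valued functions $w_1$ that vanish unless $b$ is an earlier neighbour of $a$. We represent each as $|T_a\cap C_b|$ on the relevant pairs.

Let $l=\lceil\log_2n\rceil$, and let $q$ be a prime with $k(k+l+1)<q\leq2k(k+l+1)$. Let $B_1,\dots,B_n\subseteq\mathbb F_q^2$ be the graphs of distinct polynomials of degree at most $l$. They have size $q$, and any two share at most $l$ points. For $a=1,\dots,n$ in turn:
\begin{itemize}
\item For each earlier neighbour $b$ with $w_1(a,b)=1$, put into $T_a$ one point of $C_b$ that lies in no $C_{b'}$ for another earlier neighbour $b'$ of $a$.
\item Obtain $C_a$ from $B_a$ by removing $T_a$ and the sets $T_b$ of all earlier neighbours~$b$.
\end{itemize}
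Each $T_b$ has at most $k$ points, so $|C_b|\geq q-k(k+1)>kl$. Thus the first step is always possible. For an earlier neighbour $b$ of $a$ we get $|T_a\cap C_b|=w_1(a,b)$ and $T_b\cap C_a=\emptyset$, and also $T_a\cap C_a=\emptyset$. Hence $d=O(q^2)=O(k^2(k+\log n)^2)$.

\mypar{Item 3.}
The ontology with assertions $A_j(a_i)$, for all $i\neq j$ in $\{1,\dots,c\}$, and the inclusion $\bigsqcap_jA_j\sqsubseteq\bot$ is satisfiable. In dimension $m\leq c-2$, a Radon partition of the $\eta(a_i)$ gives a point in all $\eta(A_j)$. So it needs dimension at least $c-1$.

For the second bound we may assume $\delta\geq1$. We use Warren's theorem~\cite{Warren}: $H\geq\nu$ real polynomials of degree at most $\delta+1$ in $\nu$ variables have at most $(4e(\delta+1)H/\nu)^\nu$ sign patterns without zeros. So there is a constant $\gamma\geq1$, depending only on $\delta$, such that $H\leq\gamma\nu$ whenever all $2^H$ patterns occur.

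Let $r'=\lfloor r/2\rfloor$, and take the inclusions $R_i\sqsubseteq\neg R_i'$ for $i\leq r'$. For each $i$, and each pair $(a,b)$ with $k<a\leq n$ and $a-k\leq b<a$, assert one of $R_i(a,b)$ and $R_i'(a,b)$. This gives $2^H$ satisfiable ontologies with $k$-degenerate graphs, where $H=r'k(n-k)$.

Suppose that all of them have models of dimension at most $m$. In each model, a hyperplane strictly separates the images of the asserted $R_i$-pairs from those of the asserted $R_i'$-pairs. So some polynomial $F_i$ of degree at most $\delta$ in $2m$ variables is positive on the former pairs and negative on the latter. The $H$ values $F_i(\eta(a),\eta(b))$ are polynomials of degree at most $\delta+1$ in the coordinates of the individuals and the coefficients of the $F_i$. They take all sign patterns, so
\[
r'k(n-k)\leq\gamma\bigl(nm+r'(2m+1)^\delta\bigr).
\]
If $m<r'k/\gamma$, this fails for large $n$. Hence one of these ontologies needs dimension at least $r'k/\gamma$. Its union with the first ontology, on disjoint individuals, proves the claim. \qed

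\section{Proof of Theorem~\ref{thm:attributed}}

We construct an attributed interpretation $\Jm$ that has finitely many individuals and satisfies $\gr(\Om)$. The theorem then follows from Theorem~\ref{thm:finite} for $\Lor$. Indeed, the coherence conditions are $\Lor$ axioms that hold in every attributed interpretation.

Let $\Imc$ be a model of $\Om$. Let $\mathcal P$ be the finite set of annotated roles and inverse roles that occur under $\exists$ in $\gr(\Om)$. The \emph{colour} of an element is the set of $P\in\mathcal P$ such that it belongs to $\exists P$. Choose a finite set $D$ of elements of $\Imc$ that contains all named elements and an element of each colour that occurs. For $d\in D$ and $P$ in its colour, choose a $P$-successor $d'_P$ of $d$, and an element $d_P\in D$ with the same colour as $d'_P$.

The individuals of $\Jm$ are the triples in $D\times(\mathcal P\cup\{\circ\})\times\mathbb Z_3$. The name $a$ denotes $(a^\Imc,\circ,0)$. Histories are copied from $\Imc$ as follows.
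\begin{enumerate}
\item The element $(d,Q,i)$ gets the history of $d$.
\item The pair $((d,\circ,0),(e,\circ,0))$ gets the history of $(d,e)$.
\item For $P$ in the colour of $d$, the pair $((d,Q,i),(d_P,P,i+1))$ gets the history of $(d,d'_P)$, and its reverse gets the history of $(d'_P,d)$.
\item All other pairs get the empty history.
\end{enumerate}
No pair is treated twice. In Item~2 the third components are equal. In Item~3 they differ and determine which element is the successor, and the second component of the successor determines $P$.

The assertions hold by Items 1 and 2. A pair and its reverse either copy a pair of $\Imc$ and its reverse, or both have the empty history. So the role inclusions hold.

The element $(d,Q,i)$ has the same colour in $\Jm$ as $d$ has in $\Imc$. Item~3 provides all required successors. Conversely, each non-empty history of a pair that starts at $(d,Q,i)$ is copied from a pair that starts at an element with the colour of $d$. Together with Item~1, this shows that $(d,Q,i)$ and $d$ agree on all concepts in $\gr(\Om)$. So the concept inclusions hold. \qed

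\section{Proof of Theorem~\ref{thm:24}}

\mypar{The types.}
Every type is closed under the implications
\[
\Sq'\Rightarrow\Sq,\qquad \Tri'\Rightarrow\Tri,\qquad \Tri'\Rightarrow\Sym',\qquad \Diag'\Rightarrow\Sym'.
\]
The first two hold because the identities are linear. The third holds because symmetric functions satisfy $\Tri$. If a pairing violates $\Diag'$, then a difference of $\varphi(x,x,\tau)$ is a non-constant function of $x$. This component of the pairing does not depend on $y$, so it violates $\Sym'$.

Each kernel in the table of Example~\ref{ex:temporal} has as its type the least closed set that contains one of the six identities. The type of a union of architectures is the union of their types. So exactly the closed sets occur. There are three choices for $\Sq$ and $\Sq'$. Without $\Tri'$ there are two choices for $\Tri$, and three for $\Sym'$ and $\Diag'$. With $\Tri'$ only $\Diag'$ is free. The total is $3\cdot(2\cdot3+2)=24$, which proves Item~2.

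\mypar{Interpolation.}
Call a function $w$ on $Y\times Y\times J$ \emph{realisable} if $w(a,b,j)=Lf_0(v_a,v_b,\sigma_j)$ for a $\Gm$-pairing $f_0$, a linear map $L$, and vectors $v_a$ and $\sigma_j$. As before, tuples and linear combinations of realisable functions are realisable. We claim that $w$ is realisable if it satisfies all identities outside $\type(\Gm)$. We may assume that $w$ is real-valued.

Let $\Wm_0(Y)$ consist of the functions $g$ for which $(a,b,j)\mapsto g(a,b)$ is realisable on $Y\times Y\times\{0,1\}$. Define $\Wm_1(Y)$ in the same way with $j\cdot g(a,b)$. Both are families. They contain the constants because $f_0$ retains $\sigma_j$. They are closed under passing to $g(a,a)$ because $f_0(x,x,\tau)$ is a linear function of $s(f_0(x,y,\tau))$. Closure under transposition and pullback is immediate.

The family $\Wm_0$ contains all functions of one argument, and the finite restrictions of all slices of coordinates of $\Gm$-pairings. The family $\Wm_1$ contains the finite restrictions of their differences. To see this, realise the coordinate with $(\sigma_0,\sigma_1)=(\tau',\tau)$, and subtract a copy with $(\sigma_0,\sigma_1)=(\tau',\tau')$.

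Fix $j_0\in J$. By Lemma~\ref{lem:family}, the slice $w(\cdot,\cdot,j_0)$ is in $\Wm_0(Y)$, and each difference of $w$ is in $\Wm_1(Y)$. The claim follows from
\[
w(a,b,j)=w(a,b,j_0)+\sum_{i\neq j_0}\ind{j=i}\bigl(w(a,b,i)-w(a,b,j_0)\bigr).
\]

\mypar{Lifting.}
A \emph{temporal frame} has a further finite-dimensional space $T$. Its convex regions lie in $T\times V$ and $T\times V\times V\times K$, and $s$, $t$ and $\iota$ keep the $T$-component. Assertions are evaluated at points $e_{abj}=(\tau_j,p_{aj},p_{bj},\lambda_{abj})$ and at their sources, where $\lambda_{baj}=\lambda_{abj}^*$. We claim that if such a frame satisfies a stamped ontology, and $e_{abj}$ satisfies all identities outside $\type(\Gm)$, then the ontology has a uniform $\Gm$-model.

Realise $e_{abj}$ with a pairing $f_0$, its node map $h_0$, and vectors $v_a$ and $\sigma_j$. As in Lemma~\ref{lem:lift}, there is a linear map $\Lambda$ with $\Lambda\iota z=(\Lambda z)^*$ and $\Lambda f_0(v_a,v_b,\sigma_j)=\lambda_{abj}$. Since $f_0(v,v,\sigma)$ is a linear function of $h_0(v,\sigma)$, there is also a linear map $\Theta$ with $\Theta h_0(v_a,\sigma_j)=p_{aj}$.

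Use individual vectors $(u,\kappa,v)$ with $u\in V$ and $\kappa\in K$, and time vectors $(\tau,\sigma)$ with $\tau\in T$. Apply the features of $f_0$ to the parts $v$ and $\sigma$. After reordering coordinates, a point of the node space is $(\tau,u,\kappa,x_0)$, with $x_0$ in the node space of $f_0$. A point of the pair space is $(\tau,u,\kappa,u',\kappa',z_0)$, with $z_0$ in the pair space of $f_0$. Define
\begin{align*}
\Phi(\tau,u,\kappa,x_0)&=(\tau,\;u+\Theta x_0),\\
\Psi(\tau,u,\kappa,u',\kappa',z_0)&=(\tau,\;u+\Theta sz_0,\;u'+\Theta tz_0,\;\kappa+\kappa'^*+\Lambda z_0).
\end{align*}
These maps are linear and surjective, and commute with $s$, $t$ and $\iota$ as before.

Let $\xi=(\tau,u,\kappa,x_0)$ and $s(e)=\Phi(\xi)$. For any $z_0$ with $sz_0=x_0$, we can solve for $u'$ and $\kappa'$ to obtain a point $z$ with $sz=\xi$ and $\Psi z=e$. If $\xi=h(x,(\tau,\sigma))$ with $x=(u,\kappa,v)$, choose $z_0=f_0(v,0,\sigma)$. Then $z=f(x,y,(\tau,\sigma))$ for $y=(u',\kappa',0)$. This replaces $(\dagger)$.

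Let the regions of names be the preimages of those of the frame. Let $\eta(a)=(0,0,v_a)$ and $\eta(j)=(\tau_j,\sigma_j)$. The induction of Lemma~\ref{lem:lift} shows that the region of every expression is the preimage of its region in the frame. It also shows that the interpretation at each time vector agrees with the regions on all concepts. Finally, $\Psi f(\eta(a),\eta(b),\eta(j))=e_{abj}$. This proves the claim.

\mypar{Item 1.}
A uniform $\Gm$-model is a temporal frame whose points $e_{abj}$ satisfy all identities outside $\type(\Gm)$. If $\type(\Gm)\subseteq\type(\Gm')$, lifting gives a uniform $\Gm'$-model.

For the converse, we give for each of the six identities a satisfiable stamped ontology that has a uniform $\Gm$-model exactly if the identity is in $\type(\Gm)$. For $\Sq$ and $\Tri$, take $\Om_I$ with a single stamp. For $I'$, stamp the assertions of $\Om_I$ with $1$, and add a copy with stamp $2$ in which $R$ and $R'$ are exchanged.

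If the identity is not in the type, the images of the $R$-assertions and of the $R'$-assertions have the same centroid. So there is no model. If it is in the type, let $\chi$ be $\chi_I$ at the first stamp, and $-\chi_I$ at the second if there is one. By the observation before Lemma~\ref{lem:test} and the closure of types, $\chi$ violates only identities in the type. The frame of Lemma~\ref{lem:test}, with $T=\{0\}$ and $\chi$ in place of $\chi_I$, therefore lifts to a model.

\mypar{Item 3.}
The six test ontologies lie in both fragments, so the condition is necessary. If it holds, the type contains all six identities by closure, so every temporal frame lifts.

Given a satisfiable finite stamped ontology, choose for each stamp $j$ a finite model $\Imc_j$ of the inclusions and the assertions stamped $j$. Inclusions of $\Lor$ and $\Lex$ are preserved by disjoint unions. Take the frame of Appendix~\ref{app:finite} for the disjoint union of the $\Imc_j$. Let $T=\{0\}$, and let $p_{aj}$ and $\lambda_{abj}$ be the unit vectors of $a^{\Imc_j}$ and $(a^{\Imc_j},b^{\Imc_j})$. This temporal frame satisfies the ontology, and lifting completes the proof. \qed

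\end{document}
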